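# The run length needed to estimate the multivariate effective sample size in reversible Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability of a multivariate Markov chain Monte Carlo simulation is commonly summarized by the generalized variance of the Monte Carlo error or by the effective sample size (ESS). We determine how long a run is needed to estimate them. We consider stationary reversible chains whose absolute spectral gap gives a known bound $\tau\ge2$ on autocorrelation times. The $p$-dimensional output is assumed to satisfy a logarithmic Sobolev condition, as all Gaussian output does. The minimax run length for small relative error $\varepsilon$ in the ESS, or in the $p$th root of the generalized variance, is then of order
$$p+\frac{\tau p\log(1/\varepsilon)}{\log(1+p^2\varepsilon^2)}.$$
At fixed accuracy this is $p+\tau p/\log p$, and an explicit estimator attains it. Batch means and the multivariate initial sequence estimator need order $\tau p$ steps, because whenever they are positive definite they report an ESS of at least $p/9$. Finally, even for Gaussian output, no rule can reliably stop within a constant factor of a target ESS that is $o(p/\log p)$.

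## 1. Introduction

Markov chain Monte Carlo (MCMC) approximates a vector of expectations by averaging along a simulated path. The average needs a measure of its error, and in multivariate output analysis the standard measures are determinants. Let $X_1,X_2,\ldots$ be a Markov chain with invariant distribution $F$ and let $g$ take values in $\mathbb R^p$. Put $Y_t=g(X_t)$, $\mu=\mathrm E_Fg$ and $\Lambda=\mathrm{var}_F(g)$. Under standard conditions the sample mean $\mu_n$ satisfies
$$\sqrt n(\mu_n-\mu)\rightsquigarrow\mathcal N_p(0,\Sigma).$$
The determinant $|\Sigma|$, called the *generalized variance*, fixes the volume of the confidence ellipsoid for $\mu$. It also enters the effective sample size of Vats, Flegal and Jones [21],
$$\mathrm{ESS}=n\,(|\Lambda|/|\Sigma|)^{1/p}.$$

These quantities are usually estimated by substituting an estimator of $\Sigma$, such as batch means [21] or a spectral estimator [20]. Dai and Jones [6] observed that this tends to underestimate $|\Sigma|$. Building on Geyer [7] and Kosorok [12], they used detailed balance to construct a multivariate initial sequence (mIS) estimator whose determinant is asymptotically at least $|\Sigma|$. Banerjee and Vats [2] gave a faster version. Berg and Song [3] and Song and Berg [18] obtained consistent estimators from the spectral representation of the autocovariances.

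All of these guarantees concern a fixed chain as $n\to\infty$. They leave two questions open.

1. How large must $n$ be before $|\Sigma|^{1/p}$ and ESS can be estimated, by any method, to a given relative accuracy?
2. Can a simulation be stopped when its ESS reaches a prescribed value?

The second question matters because the ESS threshold recommended in [21] stays bounded as $p\to\infty$.

We answer the first question up to constant factors, simultaneously in the dimension, the spectral gap and the accuracy. The setting is that of stationary reversible chains with a known bound on the gap and a logarithmic Sobolev condition on the output. For slow chains, about $p/\log p$ autocorrelation times are necessary and sufficient at fixed accuracy. The determinant can thus be estimated from fewer effectively independent draws than there are coordinates, with no assumption of sparsity or on the condition number of $\Sigma$. For bounded thresholds and large $p$, the answer to the second question is no.

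Detailed balance makes the normalized log-determinant of the spectral density an analytic function of frequency, with a bound that is free of $p$. We estimate a version of this function at higher frequencies, where the run carries enough information, and continue it to frequency zero.

The closest minimax results we know concern independent data. Cai, Liang and Zhou [4] treat the log-determinant of a Gaussian covariance matrix, which needs $n\ge p$. Kong and Valiant [11], using unbiased estimators of traces from Li, Nguyen and Woodruff [15], recover a bounded covariance spectrum in Wasserstein distance from $o(p)$ samples. A logarithmic saving like ours occurs in entropy estimation [19, 22].

Several of our tools are borrowed. Expansion about a pilot estimate with sample splitting is used by Koltchinskii and Li [10]. The continuation is by Carleman's formula [1]. The lower bounds combine moment matching [5, 14] with the likelihood calculation for a spiked covariance matrix [16].

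Section 2 gives the assumptions and the analytic structure. Section 3 constructs the estimator, establishes its optimality and compares it with existing methods. Section 4 contains examples. Proofs are in the appendices.

## 2. Notation and background

Throughout, the chain is stationary, its kernel $P$ satisfies detailed balance with respect to $F$, and $\Lambda$ is finite and positive definite. Only $Y_1,\ldots,Y_n$ are observed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the Loewner order. Fix $\tau\ge2$ and $\kappa\ge1$.

**(C1)** The norm of $P$ on the mean-zero functions in $L^2(F)$ is at most $(\tau-1)/(\tau+1)$.

**(C2)** For every $m$, the vector $Y=(Y_1,\ldots,Y_m)$, with covariance matrix $V$, satisfies
$$\mathrm{Ent}\{f(Y)^2\}\le2\kappa\,\mathrm E\{\nabla f(Y)^\top V\nabla f(Y)\}$$
for all smooth Lipschitz $f$. Here $\mathrm{Ent}(Z)=\mathrm E(Z\log Z)-\mathrm EZ\log\mathrm EZ$.

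Condition (C1) bounds every integrated autocorrelation time by $\tau$, so $\Sigma\preceq\tau\Lambda$. Condition (C2) is a logarithmic Sobolev inequality in the metric of the output's own covariance. It is preserved by linear maps and by independent products. Gaussian output satisfies it with $\kappa=1$ [9].

Let $\mathcal P(p,\tau,\kappa)$ be the class of output processes satisfying (C1) and (C2), and let $\mathcal G(p,\tau)$ consist of its Gaussian members. Set
$$\theta_\Sigma=p^{-1}\log|\Sigma|,\qquad\theta_\Lambda=p^{-1}\log|\Lambda|,\qquad\theta_E=\theta_\Sigma-\theta_\Lambda=\log(n/\mathrm{ESS}).$$
Small absolute errors in $\theta_\Sigma$ and $\theta_E$ are relative errors in $|\Sigma|^{1/p}$ and ESS. We measure them by the truncated root mean square
$$\|Z\|_*=\{\mathrm E\min(1,Z^2)\}^{1/2},$$
which satisfies the triangle inequality.

By the spectral theorem, the lag $t$ autocovariance is $\gamma_t=\int\lambda^{|t|}\,d\mathcal E$ for a measure $\mathcal E$ with values in the positive semi-definite matrices. We parametrize the spectrum by $a=(1-\lambda)/(1+\lambda)\in[1/\tau,\tau]$ and frequency by $\Omega=\tan(\omega/2)$. Then
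$$\sum_{t\in\mathbb Z}\gamma_te^{it\omega}=(1+\Omega^2)G(\Omega^2),\qquad G(x)=\int\frac a{a^2+x}\,\mathcal E(da).\tag{1}$$
In particular $\Sigma=G(0)$ and $\Lambda=\int\mathcal E(da)=(2/\pi)\int_0^\infty G(\Omega^2)\,d\Omega$.

The following is a form of a classical property of matrix Herglotz functions [8].

**Proposition 1.** *Let $b>0$ and $M(x)=\int(t+x)^{-1}\mathcal N(dt)$, where $\mathcal N$ is a finite positive semi-definite matrix measure on $[b,\infty)$ and $M(0)$ is positive definite. Put $\varphi(x)=p^{-1}\log|M(x)|$ for $x>-b$.*

*(i) The function $\varphi$ extends analytically to $\mathbb C\setminus(-\infty,-b]$, with $|\mathrm{Im}\,\varphi|\le\pi$.*

*(ii) If $0\le x_0\le x$, then $0\le\varphi(x_0)-\varphi(x)\le\log\{(x+b)/(x_0+b)\}$.*

The proof is in Appendix A. We apply the proposition to
$$M_\Sigma(x)=\int_1^2G(xu^2)\,du,\qquad M_\Lambda(x)=\int\frac{\mathcal E(da)}{1+x(a+1/a)},$$
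with $b=1/(4\tau^2)$ and $b=1/(2\tau)$, respectively. Note that $M_\Sigma(0)=\Sigma$ and $M_\Lambda(0)=\Lambda$.

## 3. Estimation method

### 3.1. Log-determinants at higher frequencies

For a weight $w\ge0$ on $(0,\infty)$ define
$$H_a(\omega)=w(\Omega)\frac{a(1+\Omega^2)}{a^2+\Omega^2},\qquad\bar H_a=\frac12\int_0^\pi H_a(\omega)\,d\omega,\qquad M_w=\int\bar H_a\,\mathcal E(da).$$
Equivalently, $M_w=\int_0^\infty w(\Omega)G(\Omega^2)\,d\Omega$. Extend $H_a$ by zero outside $(0,\pi)$. We say that $w$ has *bandwidth* $\sigma$ if, for all $a\in[1/\tau,\tau]$, we have $0<\bar H_a<\infty$ and the total variation of $H_a$ is at most $200\bar H_a/\sigma$.

**Proposition 2.** *(i) For $0<x\le1$, the weight $w=x^{-1/2}1_{[\sqrt x,\,2\sqrt x]}$ has bandwidth $\sqrt x$, and $M_w=M_\Sigma(x)$.*

*(ii) For $0\le x\le1$, the weight $w(\Omega)=(2/\pi)\{1+x^2(\Omega-1/\Omega)^2\}^{-1}$ has bandwidth $x+1/\tau$, and $M_w=M_\Lambda(x)$.*

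Given a segment of $m+1$ consecutive observations, let $W_1,\ldots,W_m$ be the averages of adjacent pairs. For $1\le j<m$ put $\omega_j=\pi j/m$, $\Omega_j=\tan(\omega_j/2)$ and
$$z_j=\frac{\{\pi w(\Omega_j)(1+\Omega_j^2)\}^{1/2}}m\sum_{t=1}^mW_t\cos\{\omega_j(t-\tfrac12)\},\qquad S=\sum_{j=1}^{m-1}z_jz_j^\top.\tag{2}$$
The matrix $S$ estimates $M_w$, but its log-determinant is biased. We remove the bias with products of matrices from well separated segments.

Let $J=n\sigma$ and $K=\lceil\log J\rceil$. Compute a pilot $S_0$ by (2) from the first $\lfloor n/2\rfloor$ observations. For each $k\le K$, cut the last $2k\lfloor n/(4k)\rfloor$ observations into $2k$ equal segments. Compute $S_{k,1},\ldots,S_{k,k}$ from the even-numbered segments, and put
$$U_k(B)=\frac1{p\,k!}\sum\mathrm{tr}\{(BS_{k,i_1}-I)\cdots(BS_{k,i_k}-I)\},$$
where the sum is over all orderings $(i_1,\ldots,i_k)$ of $1,\ldots,k$. Define
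$$\hat\varphi_w=\frac1p\log|S_0|+\sum_{k=1}^K\frac{(-1)^{k-1}}k\,U_k(S_0^{-1}),$$
with $\hat\varphi_w=0$ if $S_0$ is singular.

**Proposition 3.** *There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If $w$ has bandwidth $\sigma$ and $C_\kappa p\le J\le(n/\tau)^2$, then every member of $\mathcal P(p,\tau,\kappa)$ satisfies*
$$\big\|\hat\varphi_w-p^{-1}\log|M_w|\big\|_*\le C_\kappa(pJ)^{-1/2}.$$

Both propositions are proved in Appendix A.

### 3.2. Continuation to frequency zero

Fix an accuracy $0<\varepsilon\le1/25$ and write
$$\ell=\log(1/\varepsilon),\qquad h=\log(1+p^2\varepsilon^2),\qquad N(p,\tau,\varepsilon)=p+\frac{\tau p\ell}h.$$
Let $M$ be $M_\Sigma$ or $M_\Lambda$, with its value of $b$. Let $\hat\varphi(x)$ be $\hat\varphi_w$ for the corresponding weight in Proposition 2. Given $x_0>0$, put
$$y=\sqrt{x_0/b},\qquad\alpha=\frac2\pi\arctan\frac1{2y},\qquad\beta=\frac{\log(1+20/\varepsilon)}\alpha,\qquad x(\zeta)=\frac{x_0+b\zeta^2}{1-\zeta^2}.$$
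Let $\varpi$ be the multiple of
$$\frac1{y^2+\zeta^2}\cos\Big(\frac\beta\pi\log\frac{1+2\zeta}{1-2\zeta}\Big)$$
that integrates to one over $(-1/2,1/2)$. Let $\tilde\varphi(x)$ be the point of $[\hat\varphi(x_0)-1,\hat\varphi(x_0)+1]$ nearest to $\hat\varphi(x)$. We estimate $\varphi(0)$ by
$$\int_{-1/2}^{1/2}\tilde\varphi\{x(\zeta)\}\,\varpi(\zeta)\,d\zeta.\tag{3}$$

Now set $s_0=\min\{1/2,\,(1+h)/(32\tau\ell)\}$. The estimator $\hat\theta_\Sigma$ is (3) with $M=M_\Sigma$ and $x_0=s_0^2$. For $\hat\theta_\Lambda$ take $M=M_\Lambda$. Use (3) with $x_0=s_0$ if $s_0>1/\tau$, and use $\hat\varphi(0)$ otherwise. Finally, $\hat\theta_E=\hat\theta_\Sigma-\hat\theta_\Lambda$.

**Theorem 1.** *There is a constant $A_\kappa$, depending only on $\kappa$, such that the following holds for all $p\ge1$, $\tau\ge2$ and $0<\varepsilon\le1/25$. If $n\ge A_\kappa N(p,\tau,\varepsilon)$, then every member of $\mathcal P(p,\tau,\kappa)$ satisfies*
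$$\|\hat\theta_\Sigma-\theta_\Sigma\|_*\le\varepsilon,\qquad\|\hat\theta_E-\theta_E\|_*\le\varepsilon.$$

The proof is in Appendix B.

### 3.3. Optimality and termination

No estimator improves on Theorem 1 by more than a constant factor in run length.

**Theorem 2.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $p\ge1$, $\tau\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\theta\in\{\theta_\Sigma,\theta_E\}$. If $n\le c_0N(p,\tau,\varepsilon)$, then every estimator $\hat\theta$ has $\|\hat\theta-\theta\|_*>\varepsilon$ for some member of $\mathcal G(p,\tau)$.*

Below $\tau p/\log p$ steps, not even the order of magnitude of the ESS can be determined.

**Theorem 3.** *Let $p\to\infty$ with $n>p/2$ and $n=o(\tau p/\log p)$. For $\theta\in\{\theta_\Sigma,\theta_E\}$ and every fixed $t>0$,*
$$\liminf\ \inf_{\hat\theta}\ \sup_{\mathcal G(p,\tau)}\Pr(|\hat\theta-\theta|>t)\ge1/2.\tag{4}$$

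Both theorems are proved in Appendix C. A run stopped at time $T$ has effective sample size $Te^{-\theta_E}$.

**Corollary 1.** *Fix $A>1$ and targets $W_p\ge1$ with $W_p=o(p/\log p)$. For all large $p$, no stopping time $T$ for the output satisfies*
$$\Pr(W_p/A\le Te^{-\theta_E}\le AW_p)\ge2/3$$
*for every member of $\mathcal G(p,p)$.*

*Proof.* Take $\tau=p$ and $n=\lceil AW_p\tau\rceil$. Since $e^{\theta_E}\le\tau$, the displayed event implies $T\le n$. On that event the estimator $\log\{\min(T,n)/W_p\}$ is within $\log A$ of $\theta_E$. This contradicts Theorem 3. ∎

The corollary covers the bounded thresholds of [21]. It does not conflict with the validity theorem there, which fixes the chain and lets the threshold grow.

### 3.4. Related estimators

Let $\mathbf Y$ be the $n\times p$ matrix with rows $(Y_t-\mu_n)^\top$ and let $\Lambda_n=\mathbf Y^\top\mathbf Y/n$. Many estimators have the form $\Sigma_n=\mathbf Y^\top\mathbf W\mathbf Y/n$. We consider two types.

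(a) The matrix $\mathbf W$ is positive semi-definite with trace $n$. This includes the Bartlett and Parzen windows. It also includes batch means with $r$ equal batches, where $\mathbf W$ is $n/(r-1)$ times a projection of rank $r-1$.

(b) The entries are $\mathbf W_{st}=1\{|s-t|\le r\}$, where $r<n$ may depend on the data. This includes the unadjusted mIS estimator of [6] and every other truncated sum of sample autocovariances.

**Proposition 4.** *For any data such that $\Lambda_n$ and $\Sigma_n$ are positive definite, $n(|\Lambda_n|/|\Sigma_n|)^{1/p}$ is at least $p$ in case (a) and at least $p/9$ in case (b).*

The proof is in Appendix D. If $p$ exceeds nine times the ESS threshold, these estimators meet the threshold whenever they are positive definite, however slowly the chain mixes.

## 4. Examples

### 4.1. Multivariate AR(1) processes

A stationary Gaussian AR(1) chain with coefficient matrix $A$ and innovation covariance $V$ is reversible when $AV$ is symmetric [17]. Its norm in (C1) is the spectral radius of $A$. If this is at most $(\tau-1)/(\tau+1)$, every nondegenerate linear function of the chain belongs to $\mathcal G(p,\tau)$. Theorems 2 and 3 use only such processes.

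Suppose every coordinate has coefficient $(\tau-1)/(\tau+1)$, so that $\mathrm{ESS}=n/\tau$. The estimators of Section 3.4 then overstate the ESS by a factor of at least $\tau p/(9n)$. For $\tau\ge\log p$ and fixed $\varepsilon$, this bound is of order $\log p$ at the run length where Theorem 1 already gives error $\varepsilon$.

### 4.2. Langevin diffusions

**Proposition 5.** *Let $U$ be smooth with $m_1I\preceq\nabla^2U\preceq m_2I$, where $m_1>0$. The stationary solution of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$, observed at integer times, satisfies (C2) with $\kappa=8(m_2/m_1)^4$.*

The proof is in Appendix D. This chain is reversible, with norm at most $e^{-m_1}$ in (C1). Theorem 1 therefore covers unknown linear mixtures of independent, non-Gaussian Langevin blocks with bounded condition numbers. The blocks may have any dimensions and very different speeds.

### 4.3. Moving averages

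A Gaussian moving average of order $\tau-1$ is a linear function of a non-reversible chain, the vector of its last $\tau$ innovations. That chain forgets its starting point in $\tau$ steps. Even so, the logarithmic saving is lost.

**Proposition 6.** *Let $p\to\infty$, with $\tau\ge2$ an integer and $n\le\tau p/32$. Then (4) holds with $\mathcal G(p,\tau)$ replaced by the Gaussian moving averages of order at most $\tau-1$ with positive definite $\Sigma$.*

The proof is in Appendix C.

### 4.4. Discussion

Theorems 1 and 2 identify $N(p,\tau,\varepsilon)$ as the minimax run length under (C1) and (C2). It has order $p+\tau p/\log p$ for fixed $\varepsilon$ and large $p$, and order $\tau\log(1/\varepsilon)/(p\varepsilon^2)$ for $\varepsilon\le1/p$.

The lower bounds apply to every class that contains the Gaussian examples, but the upper bound has limitations. It needs a known $\tau$, and its constants have not been tuned or tested by simulation. We have not verified (C2) for Metropolis–Hastings samplers. The estimator needs some condition of this kind, since a chain that moves only once in about $\tau$ steps does not span $\mathbb R^p$ until $n$ is of order $\tau p$.

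## Appendices

### A. Proofs of Propositions 1–3

In Appendices A and B, the positive constants $c,C$ depend only on $\kappa$.

#### A.1. Proposition 1

Suppose $\mathrm{Im}\,x\ne0$ and $v\in\mathbb C^p$ is nonzero. Then
$$\mathrm{Im}\{v^*M(x)v\}=-\mathrm{Im}\,x\int|t+x|^{-2}\,v^*\mathcal N(dt)v\ne0,$$
so $M(x)$ has no real eigenvalue. For real $x>-b$, the matrix $M(x)$ is positive definite. The principal matrix logarithm $\mathrm{Log}\,M(x)$ is therefore analytic on $\mathbb C\setminus(-\infty,-b]$, and $p^{-1}\mathrm{tr}\,\mathrm{Log}\,M(x)$ is the extension in (i). Part (ii) follows from $M(x_0)\succeq M(x)\succeq\{(x_0+b)/(x+b)\}M(x_0)$. ∎

#### A.2. Proposition 2

(i) The identity is a change of variable. With $s=\sqrt x$, we have $\bar H_a\ge a/\{4(a^2+s^2)\}$ and $H_a\le5a/\{s(a^2+s^2)\}$. Hence $H_a\le20\bar H_a/s$. As $H_a$ is monotone on its support, its variation is at most $40\bar H_a/s$.

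(ii) The function $\{1+x(z+1/z)\}^{-1}$ is bounded and analytic for $\mathrm{Re}\,z>0$. Its real part at $z=i\Omega$ is $\pi w(\Omega)/2$. The Poisson formula gives $\bar H_a=\{1+x(a+1/a)\}^{-1}$, which proves the identity.

By the symmetry $(a,\Omega)\mapsto(1/a,1/\Omega)$ we may assume $a\le1$. Considering $\Omega\le1/2$ and $\Omega>1/2$ separately shows that $1+x^2(\Omega-1/\Omega)^2\ge(1+x^2/\Omega^2)/5$. Therefore
$$H_a\le\frac{10}\pi\,\frac{a(\Omega^2+\Omega^4)}{(\Omega^2+x^2)(\Omega^2+a^2)}\le\frac{10a}\pi\Big\{\frac1{(a+x)^2}+1\Big\}\le\frac{50a}{\pi(a+x)^2}\le\frac{32\bar H_a}{x+1/\tau}.$$
The last step uses $\bar H_a\ge a/\{2(a+x)\}$. Since $H_a$ is rational of degree at most three in $\Omega^2$, its variation, including the jumps at the ends, is at most $5\sup H_a$. ∎

#### A.3. Proposition 3

An invertible linear change of the output shifts $\hat\varphi_w$ and its target equally, provided $S_0$ is nonsingular. We may therefore assume $M_w=I$. Put $\eta=1/20$. By the choice of $C_\kappa$, both $J$ and $J/p$ are as large as we need.

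*Step 1: one segment.* We claim that the vectors in (2) have mean zero and satisfy
$$\mathrm{cov}(z_1,\ldots,z_{m-1})\preceq\frac C{m\sigma}I,\qquad\|\mathrm ES-I\|\le\frac C{m\sigma}.\tag{A.1}$$
The means vanish because the cosines are orthogonal to constants.

At a single spectral point $\lambda$, the pair averages have spectral density $a/(a^2+\Omega^2)$. Their autocovariances are $c_t=(1+\lambda)^2\lambda^{|t|-1}/4$ for $t\ne0$. Consider the $m\times m$ matrices
$$T_{st}=c_{s-t},\qquad D_{st}=\sum_{l\in\mathbb Z}(c_{s-t+2lm}+c_{s+t-1+2lm}).$$
The matrix $D$ is convolution by $c$ on $2m$-periodic sequences that are even about $1/2$. The cosines in (2) are thus eigenvectors of $D$, with eigenvalues $a/(a^2+\Omega_j^2)$. With $u_s=\lambda^{s-1}$ and $v_s=\lambda^{m-s}$, summing the geometric series gives
$$D-T=\frac{(1+\lambda)^2}{4(1-\lambda^{2m})}\{uu^\top+vv^\top+\lambda^m(uv^\top+vu^\top)\}.$$
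This is positive semi-definite with rank at most two.

It follows that the covariance in (A.1) equals $\int(D_a-R_a)\otimes\mathcal E(da)$. Here $D_a=\mathrm{diag}\{\pi H_a(\omega_j)/(2m)\}$, and $0\preceq R_a\preceq D_a$ with $R_a$ of rank at most two. The variation bound on $H_a$ shows that $\|D_a\|$, $\mathrm{tr}\,R_a$ and the Riemann sum error $|\mathrm{tr}\,D_a-\bar H_a|$ are each at most $C\bar H_a/(m\sigma)$. Integrating against $\mathcal E$ proves (A.1).

*Step 2: separation.* For fixed $k$, the pilot and the $k$ segments are separated by at least $\lfloor n/(4K)\rfloor$ steps. Let $\xi$ depend on the chain before such a gap and $\xi'$ on the chain after it. The Markov property, (C1) and $n/\tau\ge\sqrt J$ give
$$|\mathrm{cov}(\xi,\xi')|\le\rho\,\|\xi\|_{L^2}\|\xi'\|_{L^2},\qquad\rho=\exp\{-\sqrt J/(4K)\}.\tag{A.2}$$
Since $p\le J$ and $K=\lceil\log J\rceil$, for any fixed $C$ and large $J$ we have
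$$\rho\,(CKp)^{4K}\le J^{-2}.\tag{A.3}$$

*Step 3: concentration.* Fix $k\le K$ and a deterministic symmetric $B$ with $\|B-I\|\le\eta$. Let $Z$ be the matrix whose columns are the vectors $k^{-1/2}B^{1/2}z_j$ from all $k$ segments. By (A.1) and (A.2), its entries have covariance at most $(C/J)I$.

Condition (C2) now gives a Euclidean logarithmic Sobolev inequality for $Z$ with constant $C/J$. This has two standard consequences [13, Chapter 5]. First, $\mathrm{var}\,f(Z)\le(C/J)\,\mathrm E\|\nabla f(Z)\|^2$. Second, a 1-Lipschitz $f$ deviates from its mean by more than $C\sqrt{t/J}$ with probability at most $2e^{-t}$.

Put $N_i=B^{1/2}S_{k,i}B^{1/2}-I$, so that $\|\mathrm EN_i-(B-I)\|\le Ck/J\le\eta$. For $d\in\{-1,1\}^k$ let
$$A_d=k^{-1}\sum_id_iN_i=ZD_dZ^\top-\bar dI,$$
where $D_d$ is a diagonal sign matrix and $\bar d$ is the average of the $d_i$. For a unit vector $v$, write $v^\top ZD_dZ^\top v=f_+^2-f_-^2$, where $f_\pm$ are the norms of the two parts of $Z^\top v$. These functions are 1-Lipschitz and have $\mathrm Ef_\pm^2\le2$. The two inequalities above and a union bound over a $1/4$-net of size $9^p$ give
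$$\Pr\Big\{\|A_d-\mathrm EA_d\|>C\sqrt{\frac{p+t}J}+C\,\frac{p+t}J\Big\}\le4e^{-t}.$$
Integrating this bound, and using $ZZ^\top=I+A_{(1,\ldots,1)}$, we obtain
$$\big\|\,\|A_d\|\,\big\|_{L^{4K}}\le3\eta,\qquad\big\|\,\|Z\|^2\big\|_{L^{4K}}\le2.\tag{A.4}$$
Let $\mathcal A$ be the event that $S_0$ is invertible and $\|S_0^{-1}-I\|\le\eta$. The same argument applied to the pilot gives $\Pr(\mathcal A^c)\le4e^{-cJ}$.

*Step 4: variance.* Expanding the power gives the polarization identity
$$U_k(B)=\frac{k^k}{k!}\,2^{-k}\sum_dd_1\cdots d_k\;p^{-1}\mathrm{tr}A_d^k.$$
The gradient of $p^{-1}\mathrm{tr}A_d^k$ with respect to $Z$ is $(2k/p)A_d^{k-1}ZD_d$. Its squared Frobenius norm is at most $(4k^2/p)\|A_d\|^{2k-2}\|Z\|^2$. The variance inequality, Hölder's inequality, (A.4) and $k^k/k!\le3^k$ give
$$\mathrm{sd}\{U_k(B)\}\le Ck(9\eta)^k(pJ)^{-1/2}.$$

*Step 5: mean.* Each trace $\mathrm{tr}(N_{i_1}\cdots N_{i_k})$ is a sum of $p^k$ products, with one entry from each segment. By (A.4) these entries have $L^{4K}$ norm at most $3K$. Apply (A.2) to the factors in time order. This replaces the expectation of each product by the product of the expectations, with error at most $k\rho(3K)^k$. By (A.3),
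$$|\mathrm EU_k(B)-p^{-1}\mathrm{tr}(B-I)^k|\le Ck^2(2\eta)^{k-1}/J+J^{-2}.$$
Define
$$R(B)=\sum_{k\le K}\frac{(-1)^{k-1}}k\{U_k(B)-p^{-1}\mathrm{tr}(B-I)^k\}.$$
As $9\eta<1$ and $J\ge p$, summing over $k$ gives $\mathrm ER(B)^2\le C/(pJ)$.

*Step 6: the random pilot.* The function $R$ is a polynomial of degree at most $K$ in the entries of $B$. Its coefficients depend only on the later segments. By (A.4) with $B=I$, their $L^4$ norms sum to at most $(CKp)^{2K}$. On $\mathcal A$ the entries of $S_0^{-1}$ are bounded by 2. Expanding $R^2$ into monomials and applying (A.2) to each gives
$$\mathrm E\{1_{\mathcal A}R(S_0^{-1})^2\}\le\sup_{\|B-I\|\le\eta}\mathrm ER(B)^2+\rho(CKp)^{4K}\le C/(pJ).$$
On $\mathcal A$, the series for $\log S_0^{-1}$ shows that $|\hat\varphi_w-R(S_0^{-1})|\le\eta^K\le1/J$. The target is zero and $\Pr(\mathcal A^c)\le C/J^2$, so the result follows. ∎

### B. Proof of Theorem 1

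**Lemma 1.** *The function $\varpi$ is well defined. For $\varphi$ as in Proposition 1,*
$$\Big|\int_{-1/2}^{1/2}\varphi\{x(\zeta)\}\varpi(\zeta)\,d\zeta-\varphi(0)\Big|\le\frac\varepsilon4,\qquad\int_{-1/2}^{1/2}|\varpi|\le2(1+20/\varepsilon)^{4y}.$$

*Proof.* The map $x(\zeta)$ sends the upper half-plane into the complement of $(-\infty,-b]\cup[x_0,\infty)$, and $x(iy)=0$. Thus $\psi=\varphi\circ x-\varphi(0)$ is analytic there, vanishes at $iy$, and has $|\mathrm{Im}\,\psi|\le\pi$. It extends continuously to $\mathcal I=(-1/2,1/2)$, where it is real.

Let $m(d\zeta)=y\,d\zeta/\{\pi(y^2+\zeta^2)\}$ be harmonic measure at $iy$, so that $m(\mathcal I)=\alpha$. Map the half-plane to the disc, sending $iy$ to the origin. By Parseval's identity, the real and imaginary parts of $\psi$ have equal mean squares on centered circles. Hence $\psi\in H^2$ and $\int_{\mathbb R}|\psi|^2dm\le2\pi^2$.

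Consider the bounded analytic function
$$Q(\zeta)=\exp\Big(-\frac{i\beta}\pi\,\mathrm{Log}\frac{2\zeta-1}{2\zeta+1}\Big).$$
Its boundary modulus is $e^\beta$ on $\mathcal I$ and 1 for $|\zeta|>1/2$. Also $Q(iy)=e^{\alpha\beta}$. The Poisson formula gives $\int\psi Q\,dm=0$ and $\int Q\,dm=e^{\alpha\beta}$. Consequently
$$\Big|\int_{\mathcal I}\psi\,\mathrm{Re}\,Q\,dm\Big|\le\sqrt2\,\pi,\qquad\int_{\mathcal I}\mathrm{Re}\,Q\,dm\ge e^{\alpha\beta}-1=\frac{20}\varepsilon.$$
On $\mathcal I$, the measure $\varpi\,d\zeta$ is $\mathrm{Re}\,Q\,dm$ normalized. This proves the first bound. It also gives $\int|\varpi|\le e^\beta/(e^{\alpha\beta}-1)\le2e^{(1-\alpha)\beta}$. Finally, $(1-\alpha)/\alpha=\arctan(2y)/\arctan\{1/(2y)\}\le4y$. ∎

Now let $n\ge AN(p,\tau,\varepsilon)$ with $A$ large. We first check the conditions of Proposition 3. All values of $x$ used in Section 3.2 are at most 1. Their bandwidths satisfy $s_0\le\sigma\le C(s_0+1/\tau)$. Moreover
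$$ns_0\ge\frac{Ap(1+h)}{32h}.$$
This follows from $n\ge A\tau p\ell/h$ if $s_0<1/2$. If $s_0=1/2$, then $h\ge1$ and it follows from $n\ge Ap$. In particular $J\ge Ap/32$. Since $h\le\log(1+p^2)$, we also have
$$\tau\sigma\le C(1+h)\le Ap\ell/h\le n/\tau,$$
which says that $J\le(n/\tau)^2$. Proposition 3 therefore gives
$$\|\hat\varphi(x)-\varphi(x)\|_*\le\delta,\qquad\delta^2=\frac{Ch}{Ap^2(1+h)}.$$

Outside an event of probability at most $4\delta^2$, we have $|\hat\varphi(x_0)-\varphi(x_0)|\le1/2$. By Proposition 1(ii), $\varphi$ varies by at most $\log(4/3)$ over the values of $x$ in (3). The interval defining $\tilde\varphi(x)$ then contains $\varphi(x)$, so
$$|\tilde\varphi(x)-\varphi(x)|\le2\min\{1,|\hat\varphi(x)-\varphi(x)|\}.$$
By Lemma 1 and Minkowski's inequality, the error of (3) in $\|\cdot\|_*$ is at most $\varepsilon/4+2\delta+2\delta\int|\varpi|$.

In both uses of (3) we have $y\le2\tau s_0$. Since $\log(1+20/\varepsilon)\le2\ell$, Lemma 1 gives $\int|\varpi|\le2e^{(1+h)/2}$. Considering $p\varepsilon\le1$ and $p\varepsilon>1$ separately shows that $e^hh/(1+h)\le2p^2\varepsilon^2$. The error of (3) is thus at most $\varepsilon/4+C\varepsilon/\sqrt A$, which is at most $\varepsilon/2$ for large $A$. The direct estimate $\hat\varphi(0)$ has error at most $\delta\le\varepsilon/2$. Both $\hat\theta_\Sigma$ and $\hat\theta_\Lambda$ have error at most $\varepsilon/2$, and the theorem follows. ∎

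### C. Proofs of Theorems 2 and 3 and Proposition 6

All constants in this appendix are absolute. We use the following standard testing argument. Suppose two priors induce data distributions at total variation distance $o(1)$. Suppose the prior means of $\theta$ differ by $\Gamma$ and its prior standard deviations are $o(\Gamma)$. Then every estimator errs by more than $\Gamma/4$ with probability at least $1/2-o(1)$ at some member of the class.

#### C.1. A comparison of two mixtures

Let $\xi^u$, $u\in[-1,1]$, be centered stationary scalar Gaussian processes. Suppose their first $n$ values have positive definite covariance $T+uT'$. Put $\Delta=T^{-1/2}T'T^{-1/2}$, so that $\|\Delta\|<1$. Assume that
$$\|\Delta\|\le\delta\le1,\qquad\mathrm{tr}\,\Delta^2\le\delta^2s.\tag{C.1}$$
Write $\theta(u)$ for the value of the target at $\xi^u$. With $m=\lfloor p/2\rfloor$, consider the outputs
$$Y_t=O\,(\xi_t^{u_1},\ldots,\xi_t^{u_m},\xi_t^0,\ldots,\xi_t^0)^\top,\tag{C.2}$$
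where the $p$ coordinate processes are independent and $O$ is orthogonal. The target is $p^{-1}\sum_{i\le m}\theta(u_i)$ plus a constant.

Let $k\ge1$. Let $\nu$ be a signed measure on $[-1,1]$ with $|\nu|([-1,1])\le4$ that annihilates polynomials of degree less than $k$. Write $\nu/2=\nu_+-\nu_-$ with probability measures $\nu_\pm$. Under the prior $\Pi_\pm$, the matrix $O$ is Haar distributed and the $u_i$ are independent draws from $\nu_\pm$. For $p\ge2$, the prior means of the target differ by
$$\Gamma=\frac m{2p}\Big|\int\theta\,d\nu\Big|\ge\frac16\Big|\int\theta\,d\nu\Big|.$$

**Lemma 2.** *Suppose $s+2k\le p/8$, and put $\chi=\sqrt8\,\{2\delta^2(s+2k)/p\}^{k/2}$.*

*(i) The data distributions under $\Pi_+$ and $\Pi_-$ are within $p\chi$ in total variation.*

*(ii) If an estimator has root mean squared error at most $R$ throughout (C.2), then $\Gamma\le(2+p\chi)R$.*

*Proof.* Change the law of the $u_i$ from $\nu_-$ to $\nu_+$ one index at a time. At step $i$, condition on $u_j$ and on the $j$th column of $O$ for all $j\le m$ with $j\ne i$. The $i$th column $v$ is then uniform on the unit sphere of a subspace of dimension $d=p-m+1\ge p/2$. The law of the data depends only on $u=u_i$ and $v$. When $u=0$ it does not depend on $v$, and we call it $P_0$.

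Let $L_{u,v}$ be the likelihood ratio with respect to $P_0$. After whitening under $P_0$, the data in this subspace have covariance $I+u\Delta\otimes vv^\top$. A Gaussian integral gives
$$\mathrm E_0(L_{u,v}L_{u',v'})=\big|I-uu'\langle v,v'\rangle^2\Delta^2\big|^{-1/2}.$$
Since $\mathrm{tr}\,\Delta^{2l}\le\delta^{2l}s$, the Taylor coefficients of $|I-t\Delta^2|^{-1/2}$ are nonnegative and at most those of $(1-\delta^2t)^{-s/2}$. For independent uniform $v,v'$ we have $\mathrm E\langle v,v'\rangle^{2l}=(1/2)_l/(d/2)_l$, where $(x)_l$ is the rising factorial.

Let $L_\pm$ be the averages of $L_{u,v}$ over $v$ and $u\sim\nu_\pm$. Using $(1/2)_l\le l!$, we find
$$\mathrm E_0(L_+-L_-)^2\le\sum_{l\ge0}\delta^{2l}b_l\Big(\frac12\int u^l\,d\nu\Big)^2\le4\delta^{2k}\sum_{l\ge k}b_l,\qquad b_l=\frac{(s/2)_l}{(d/2)_l}.$$
The identity $(d-s-2)b_l=(d+2l-2)b_l-(d+2l)b_{l+1}$ telescopes. With $s+2k\le d/4$, it gives $\sum_{l\ge k}b_l\le2b_k\le2\{(s+2k)/d\}^k$. Hence $\mathrm E_0(L_+-L_-)^2\le\chi^2$, and summing over the $m$ steps proves (i).

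Let $\theta_0$ be the target under $P_0$, which belongs to (C.2). One step changes the conditional mean of the estimator by
$$|\mathrm E_0\{(L_+-L_-)(\hat\theta-\theta_0)\}|\le\chi R.$$
The bias under each prior is at most $R$, and (ii) follows. ∎

#### C.2. Two scalar families

From now on $a=1/\tau$. Any nonzero $G(x)=\sum_ic_i/(a_i^2+x)$ with $c_i\ge0$ and $a_i\in[a,1]$ corresponds, through (1), to a sum of independent Gaussian AR(1) processes. For such coordinates, the outputs (C.2) belong to $\mathcal G(p,\tau)$.

**Lemma 3.** *Let $\xi^u$ correspond to $G_u=G_0+u\dot G$. Suppose that*
$$G_0(x)\ge\frac1{a^2+x},\qquad(a^2+\Omega^2)|\dot G(\Omega^2)|\le\delta\min(1,b/|\Omega|),$$
*where $\delta\le1$. Then (C.1) holds with $s=2+2nb$.*

*Proof.* Let $T_*\preceq T$ be the covariance of the AR(1) process with $G=1/(a^2+x)$. Let $B$ map a path to its standardized first value and its standardized innovations, so that $BT_*B^\top=I$. The operator and Frobenius norms of $\Delta$ are at most those of $BT'B^\top$. Comparing spectral densities shows that the latter matrix has operator norm at most $\delta$.

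Its first row and column therefore contribute at most $2\delta^2$ to the squared Frobenius norm. The remaining block is Toeplitz with symbol $(a^2+\Omega^2)\dot G(\Omega^2)$. By Parseval's identity it contributes at most
$$\frac{n\delta^2}{2\pi}\int_{-\pi}^\pi\min(1,b^2/\Omega^2)\,d\omega\le\frac{4n\delta^2b}\pi.\qquad∎$$

For such a family, the scalar $\Sigma$ and $\Lambda$ are proportional to $1-r_\Sigma u$ and $1-r_\Lambda u$. We use the expansion
$$\log(1-r\cos t)=\mathrm{const}-2\sum_{l\ge1}\frac{\rho^l}l\cos(lt),\qquad\rho=\frac r{1+\sqrt{1-r^2}},\tag{C.3}$$
and write $\rho_\Sigma,\rho_\Lambda$ for the two values of $\rho$. The calculations are given for $\theta_E$. For $\theta_\Sigma$, replace $r_\Lambda$ and $\rho_\Lambda$ by zero.

*Family I.* For $4\le L\le\tau$, put $b=La$ and
$$G_u(x)=\frac{1-u}{a^2+x}+\frac{1+u}{b^2+x}.$$
Lemma 3 applies with $\delta=1$. The range of $\theta(u)$ has length at most $3\log L$. Direct calculation gives
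$$\rho_\Sigma=\frac{L-1}{L+1}\ge e^{-2.1/L},\qquad\rho_\Lambda=\frac{\sqrt L-1}{\sqrt L+1}\le e^{-2/\sqrt L}.\tag{C.4}$$

*Family II.* For small $\delta>0$, let $q=\lfloor\log(1/\delta)/\log50\rfloor$ and $a_j=a(1+j/q)$ for $0\le j\le q$. These points lie in $[a,1]$ because $\tau\ge2$. Define
$$\psi(\Omega)=\frac1\Omega\sin\Big(2\sum_{j=1}^q\arctan\frac\Omega{a_j}\Big)=\frac{\prod_{j=1}^q(a_j+i\Omega)^2-\prod_{j=1}^q(a_j-i\Omega)^2}{2i\Omega\prod_{j=1}^q(a_j^2+\Omega^2)}.$$
Then $\psi(0)\ge q/a$ and $|\psi(\Omega)|\le\min\{\psi(0),1/|\Omega|\}$. Partial fractions give
$$\Psi(\Omega^2):=\frac{\psi(\Omega)}{\psi(0)(a^2+\Omega^2)}=\sum_{j=0}^q\frac{c_j}{a_j^2+\Omega^2}.$$
At $\Omega=ia_j$, the polynomial $\psi(\Omega)\prod_{l\ge1}(a_l^2+\Omega^2)$ has modulus at most $(4a)^{2q}/(2a)$. Also
$$\prod_{0\le l\le q,\ l\ne j}|a_l^2-a_j^2|\ge(2a^2/q)^q\,j!\,(q-j)!\ge(a^2/e)^q.$$
It follows that $|c_j|\le(16e)^q/(2q)$, and so $\sum_j|c_j|\le50^q\le1/\delta$. Put
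$$G_u(x)=\frac1{a^2+x}+\delta\sum_{j=0}^q\frac{|c_j|-uc_j}{a_j^2+x}.$$
The coefficients are nonnegative, $\dot G=-\delta\Psi$, and $1\le(a^2+x)G_0(x)\le2$. Lemma 3 applies with $b=a/q$. Moreover
$$|r_\Lambda|\le\frac{2\delta}\pi\int_0^\infty\frac{\min\{1,1/(qt)\}}{1+t^2}\,dt,$$
and this integral tends to zero as $q\to\infty$. Hence there is an absolute $\delta_0>0$ such that, for $\delta\le\delta_0$,
$$\frac\delta2\le r_\Sigma\le\delta,\qquad|r_\Lambda|\le\frac\delta8,\qquad s\le2+\frac{16n}{\tau\log(1/\delta)}.\tag{C.5}$$
We also take $\delta_0$ so small that all values of $\theta(u)$ lie in an interval of length one. An estimator projected onto this interval has root mean squared error at most its original error in $\|\cdot\|_*$. For Family II it is therefore enough to bound the ordinary root mean squared error from below.

#### C.3. Theorem 3

Suppose $p$ is large and $n>p/2$. Use Family I with
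$$L=\min\{p,\ \tau p/(64n)\},\qquad k=\lceil2\log p\rceil,$$
assuming $L\ge4$. Then $L\le\tau$ and $s+2k\le p/16$, so $p\chi\le\sqrt8/p$. The prior standard deviations of the target are at most $3p^{-1/2}\log p$.

Let $V_k$ be the de la Vallée Poussin kernel. Its Fourier coefficients lie in $[0,1]$, equal 1 for $|l|\le k$, and vanish for $|l|\ge2k$. It satisfies $\int|V_k|\,dt/(2\pi)\le3$. Take the unit mass at $t=0$ minus $V_k(t)\,dt/(2\pi)$, and let $\nu$ be its image under $t\mapsto\cos t$. By (C.3),
$$\Gamma\ge\frac13\sum_{l\ge2k}\frac{\rho_\Sigma^l-\rho_\Lambda^l}l.\tag{C.6}$$
Under the hypotheses of Theorem 3, $L/k\to\infty$. By (C.4), $\rho_\Sigma^l-\rho_\Lambda^l\ge1/2$ whenever $\sqrt L\le l\le L/10$. Hence $\Gamma\to\infty$, and the testing argument proves the theorem. ∎

We record one more consequence of (C.6). By (C.4), $\rho_\Lambda^l\le\rho_\Sigma^l/2$ for $l\ge L$. Summing over $l_0\le l<2l_0$, with $l_0=\lceil\max(2k,L)\rceil$, shows that
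$$\Gamma\ge c\,p^{-C/L}\qquad\text{whenever }L\ge4.\tag{C.7}$$

#### C.4. Theorem 2

First suppose $n\le p/2$. Take $\lceil p/2\rceil$ independent standard white noise coordinates. Let the other coordinates be $\eta$ times independent unit-variance AR(1) processes, with coefficient 0 under one hypothesis and $1/3$ under the other. Apply a Haar rotation. The two targets differ by at least $(\log2)/3$.

The rotated data are obtained from their $n\times n$ Gram matrix by the same randomization under both hypotheses. That matrix is a nonsingular Wishart matrix plus $\eta^2$ times an independent matrix. Translation is continuous in $L^1$, so both laws converge in total variation to the Wishart law as $\eta\to0$. Every estimator thus has worst-case error at least a positive absolute constant.

We may now assume $n>p/2$. If $c_0\le1/4$, then $n\le2c_0\tau p\ell/h$. We choose a large constant $A$ first, then $c_0$, and then $\varepsilon_0$. In the first two cases below, $p\ge1/\varepsilon_0$ is large and $\lceil h\rceil\le2h$.

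*Case 1: $p\varepsilon\ge1$ and $\ell<A\lceil h\rceil$.* Here $\ell\le2Ah$ and $2\log p\le h+2\ell\le(1+4A)h$. Use the priors of Section C.3. We have $\tau p/(64n)\ge h/(128c_0\ell)$. For small $c_0$ this gives $L\ge4$ and, by (C.7),
$$\Gamma\ge c\varepsilon^{1/4}\ge cp^{-1/4}.$$
This dominates the prior standard deviations. The testing argument gives a worst-case error of at least $c'\varepsilon^{1/4}$, which exceeds $\varepsilon$.

*Case 2: $p\varepsilon\ge1$ and $\ell\ge A\lceil h\rceil$.* Use Family II with $k=\lceil h\rceil$ and $\delta=8(20\varepsilon)^{1/k}$. For $A$ large and $\varepsilon\le1/400$, we have $\log(1/\delta)\ge\ell/(4k)$ and $\delta\le\delta_0$. By (C.5), $s\le2+256c_0p$.

Let $\nu$ be the image of $(2/\pi)\cos(kt)\,dt$ on $[0,\pi]$ under $t\mapsto\cos t$. Since $\rho_\Sigma\ge\delta/4$ and $|\rho_\Lambda|\le\delta/8$, (C.3) gives
$$\Big|\int\theta\,d\nu\Big|=\frac2k\,|\rho_\Sigma^k-\rho_\Lambda^k|\ge(\delta/8)^k=20\varepsilon.$$
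Because $p\varepsilon\le e^{k/2}$, we also have
$$p\chi\le60\{128e(s+2k)/p\}^{k/2}.$$
As $k\le1+\log(1+p^2)$, small $c_0$ and $\varepsilon_0$ ensure that $s+2k\le p/8$ and $p\chi\le1$. Lemma 2(ii) gives $R\ge20\varepsilon/18>\varepsilon$.

*Case 3: $p\varepsilon<1$.* Use Family II with $\delta=16\varepsilon$. Compare $p$ independent copies of $\xi^0$ with $p$ independent copies of $\xi^1$. By (C.5) the targets differ by at least $3r_\Sigma/4\ge6\varepsilon$. Since $h\ge p^2\varepsilon^2/2$,
$$p\,\mathrm{tr}\,\Delta^2\le Cp\varepsilon^2(1+c_0p/h)\le C'(\varepsilon+c_0)\le1/2.$$
The chi-squared divergence between the two laws is $|I-\Delta^2|^{-p/2}-1\le e^{1/2}-1<1$. By the Cauchy–Schwarz inequality, the two means of an estimator with root mean squared error at most $R$ differ by at most $R$. Hence $6\varepsilon\le3R$, so $R>\varepsilon$. ∎

#### C.5. Proposition 6

Let $D(\omega)=\sin^2(\tau\omega/2)/\{\tau\sin(\omega/2)\}^2$. This trigonometric polynomial has degree $\tau-1$, values in $[0,1]$ and mean $1/\tau$. By the Fejér–Riesz theorem,
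$$1-(1+u)(1-1/p)D(\omega)/2$$
is the spectral density of a moving average $\xi^u$ of order at most $\tau-1$. Since $T\succeq I/2$, Parseval's identity shows that (C.1) holds with $\delta=1$ and $s=n/\tau\le p/32$.

Choose $k$ and $\nu$ as in Section C.3, so that $p\chi\to0$. The range of $\theta_\Lambda(u)$ has length at most $\log2$, and that of $\theta_\Sigma(u)$ has length $\log p$. Also $\rho_\Sigma=(\sqrt p-1)/(\sqrt p+1)$. Hence
$$\Gamma\ge\frac13\sum_{l\ge2k}\frac{\rho_\Sigma^l}l-C\to\infty,$$
while the prior standard deviations tend to zero. The testing argument applies. ∎

### D. Proofs of Propositions 4 and 5

#### D.1. Proposition 4

The matrix $Q=\mathbf Y(n\Lambda_n)^{-1/2}$ has orthonormal columns, and $|\Sigma_n|/|\Lambda_n|=|Q^\top\mathbf WQ|$. In case (a), the arithmetic–geometric mean inequality gives $|Q^\top\mathbf WQ|^{1/p}\le\mathrm{tr}(\mathbf W)/p=n/p$.

In case (b), $\mathbf W$ is a principal submatrix of a circulant matrix of order $2n$. The eigenvalues of the circulant are $\sum_{|t|\le r}e^{i\pi lt/n}$ for $-n<l\le n$. They are at most $2n$ for $l=0$ and at most $n/|l|$ otherwise. The $j$th largest is therefore at most $3n/j$. By interlacing, the same bound holds for the eigenvalues of $Q^\top\mathbf WQ$, which are positive. Hence
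$$|Q^\top\mathbf WQ|^{1/p}\le\frac{3n}{(p!)^{1/p}}\le\frac{3en}p<\frac{9n}p.\qquad∎$$

#### D.2. Proposition 5

Let $\Phi(t,s)$ be the Jacobian of the flow from time $s$ to time $t$. For $c=(c_1,\ldots,c_m)$ put
$$q(s)=\sum_{t\ge s}\Phi(t,s)^\top c_t,\qquad q_0(s)=\sum_{t\ge s}e^{-m_1(t-s)}c_t.$$
Start the diffusion from a fixed point at time $-T$, apply Gross's inequality on Wiener space [9], and let $T\to\infty$. This gives $\mathrm{Ent}\{f(Y)^2\}\le4\,\mathrm E\|q\|_{L^2(\mathbb R)}^2$, with $c=\nabla f(Y)$.

The difference $d=q-q_0$ is continuous, vanishes for $s\ge m$, and solves
$$-d'+\nabla^2U(X_s)\,d=-\{\nabla^2U(X_s)-m_1I\}\,q_0.$$
Taking the inner product with $d$ and integrating gives $m_1\|d\|_{L^2}\le(m_2-m_1)\|q_0\|_{L^2}$. Thus $\|q\|_{L^2}\le(m_2/m_1)\|q_0\|_{L^2}$.

It remains to compare $\|q_0\|_{L^2}^2$ with $c^\top Vc$. The diffusion has spectral density $\int2r(r^2+\omega^2)^{-1}\mathcal E(dr)$, where $\mathcal E$ is now the spectral measure of the negative generator for the centered coordinates. Integration by parts gives
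$$\int r\,\mathcal E(dr)=I,\qquad\int r^2\,\mathcal E(dr)=\mathrm E\nabla^2U\preceq m_2I.$$
For a unit vector $v$, Markov's inequality shows that the probability measure $r\,v^\top\mathcal E(dr)v$ gives mass at least $1/2$ to $[0,2m_2]$. The spectral density is therefore at least
$$(4m_2^2+\omega^2)^{-1}I\succeq\{m_1/(2m_2)\}^2(m_1^2+\omega^2)^{-1}I.$$
By Plancherel's theorem, $\|q_0\|_{L^2}^2\le4(m_2/m_1)^2c^\top Vc$. Combining these bounds gives (C2) with $\kappa=8(m_2/m_1)^4$. ∎
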